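# Switch Together

Claude

*Autonomous unpublished manuscript*

## Spend Every Reversal in One Burst

### Exact Structure and Noise Laws for Drift-Rejecting Experiments on Equally Spaced Slots

January 2027 · Research manuscript

**Abstract**

Reversing the polarity of a signal separates it from drift, but reversals are costly. *Out-Learn* prices them and finds the cheapest experiment by an enumeration that is exponential in the drift degree. We ask where a limited number of reversals should go. The setting has equally spaced slots $0,\dots,T$, unrestricted polynomial drift of degree $d<T$, a common bound on the reading errors, and a budget of $1\le k\le d$ switches. We prove that every polarity pattern of least noise amplification makes its $k$ switches in immediate succession. The least-cost experiment and the least-cost fixed calibration–use pair can therefore be computed in time polynomial in $T$ and the input length. We then estimate the least amplification $A$. With $\gamma=\operatorname{arccosh}(T/d)$, the quantity $\log\frac{A+1}{A-1}$ is within absolute constant factors of $k\gamma+k^2/d$. It is asymptotic to $k\gamma$ when $k\to\infty$, $k\gamma\to\infty$ and $k=o(d\gamma)$. At fixed positive prices and a fixed accepted amplification above one, the cheapest experiment uses on the order of $d^{1/3}$ switches.

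**Keywords:** experimental design; optimal recovery; drift rejection; switching cost; polynomial approximation; symmetric Boolean functions.

## 1 Scarce reversals belong in one place

An instrument drifts, and its operator may reverse the signal a few times. A familiar response is to spread the reversals through the record, as an ABBA comparison does. The two polarities then see similar portions of the drift.

With bounded errors and polynomial drift on equally spaced slots, the optimal response is different. The operator should hold one polarity, make all the reversals back to back, and hold again. The readings outside this burst serve to cancel the drift.

The question comes from Boucher's *Out-Learn* [1]. That paper charges separately for readings, switches and elapsed time, and shows that $d+2$ readings suffice. Its compiler then examines $\binom{T}{d+1}2^{d+1}$ schedules, with no claim of polynomial time for growing $d$. It leaves open what the best schedules look like and how much precision a switch buys.

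### 1.1 Five readings that show the effect

Take cubic drift and slots $0,\dots,4$. Every drift-cancelling weight vector is a multiple of $v=(1,-4,6,-4,1)$. A polarity pattern $\sigma$ therefore amplifies the worst reading error by $16/|v\cdot\sigma|$.

*Table 1: Three experiments with equal cost.*

| Pattern | Switches | Placement | Amplification |
|---|---|---|---|
| $+---+$ | 2 | three slots apart | $4$ |
| $+--++$ | 2 | two slots apart | $4$ |
| $++-++$ | 2 | consecutive | $4/3$ |

On a longer grid the best reading times change with the pattern, so no single weight vector decides the comparison.

### 1.2 What is added

Theorem 3.3 identifies the shape of every optimal pattern for $1\le k\le d<T$. Corollary 4.1 turns it into a polynomial-time compiler. Theorem 5.1 gives the exchange rate between switches, time and noise, and Corollary 6.1 converts that rate into cost.

Translating a block of polynomial zeros, as we do in Section 3, is an established idea. Abreu and Speckbacher recently used it for continuous concentration problems [2]. Their argument differentiates twice along the translation, which a lattice does not permit. We replace that step by an exact formula for a one-slot move and a cyclic rule for choosing the move.

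## 2 What the designer may choose

### 2.1 Patterns, budgets and amplification

Throughout, $1\le d<T$ and $\mathcal P_d$ denotes the real polynomials of degree at most $d$. A reading at slot $i\in\{0,\dots,T\}$ returns
$$y_i=g\sigma_i s+\vartheta(i)+e_i,\qquad \vartheta\in\mathcal P_d,\quad |e_i|\le\eta .$$
Here $s$ is the signal, $g>0$ the gain and $\sigma_i=\pm1$ the polarity. A *programme* chooses reading slots and their polarities. With $n$ readings, $\nu$ polarity changes and final slot $t$, it costs
$$nc_r+\nu c_s+tc_t,\qquad c_r>0,\quad c_s,c_t\ge0. \tag{1}$$

A *pattern* is a vector $\sigma\in\{\pm1\}^{T+1}$. It has a *switch at* $x$ if $\sigma_x\ne\sigma_{x+1}$. It is a *burst* if its switches are consecutive integers. Every programme extends to a pattern with the same number of switches.

Let $\mathcal W$ be the space of $w\in\mathbb R^{T+1}$ with $\sum_iw_ip(i)=0$ for all $p\in\mathcal P_d$. Norm duality gives
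$$\kappa(\sigma):=\min_{p\in\mathcal P_d}\max_i|\sigma_i-p(i)|=\max_{0\ne w\in\mathcal W}\frac{\sigma\cdot w}{\|w\|_1}. \tag{2}$$
The *amplification* of $\sigma$ is $1/\kappa(\sigma)$. That of a programme is defined in the same way on its own slots, and the programme is *informative* if it is finite.

We use two results from [1, Theorems 3.1 and 4.1]. For known $g$ and $|s|\le S$, the least worst-case error over all decoders is $\min\{S,\eta/(g\kappa)\}$. If $\kappa(\sigma)>0$, some maximizer in (2) has exactly $d+2$ nonzero entries. We call such a maximizer a *certificate*. Its nonzero slots are *read* and the others are *idle*.

Define
$$\kappa(d,k,T)=\max\{\kappa(\sigma):\sigma\text{ has at most }k\text{ switches}\}.$$
Then $A(d,k,T)=1/\kappa(d,k,T)$ is the least amplification of any programme with at most $k$ switches that ends by slot $T$.

For $k>d$ we have $\kappa(d,k,T)=1$, since a burst of $d+1$ switches matches the signs of a difference of order $d+1$. For $1\le k\le d$,
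$$0<\kappa(d,k,T)<1 .$$
Indeed, $(-,+,\dots,+)$ is not in $\mathcal P_d$. Also, a pattern with at most $d$ switches is the sign of some $p\in\mathcal P_d$, and a small multiple of $p$ is at distance less than one from it.

### 2.2 The form of a certificate

**Lemma 2.1 (Certificates).** *The space $\mathcal W$ consists of the vectors $(-1)^i\binom Ti q(i)$ with $\deg q<T-d$. Let $w$ be a certificate for $\sigma$ and put $V_i=\sum_{j\le i}w_j$, with $V_{-1}=0$.*

(a) *The polynomial $q$ of $w$ is a constant multiple of $\prod_{h\text{ idle}}(t-h)$.*

(b) *At each read slot, $|w_i|=|V_{i-1}|+|V_i|$. At each read slot except the last, $V_i$ is nonzero and has the sign of $w_i$.*

(c) *Any minimizer $p$ in (2) satisfies $\sigma_i-p(i)=\kappa(\sigma)\operatorname{sgn}w_i$ at each read slot.*

*Proof.* The $T$-th difference annihilates polynomials of degree below $T$. The displayed vectors therefore lie in $\mathcal W$, and both spaces have dimension $T-d$. There are $T-d-1$ idle slots, which gives (a).

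Summation by parts shows that the nonzero sequence $(V_i)$ annihilates $\mathcal P_{d-1}$. It therefore changes sign at least $d$ times. It is constant on each of the $d+1$ stretches from one read slot up to the next, and zero elsewhere. Those $d+1$ values must be nonzero and alternate in sign, which gives (b).

Part (c) is the equality case of $w\cdot(\sigma-p)\le\kappa(\sigma)\|w\|_1$. ∎

## 3 Every optimal pattern is a burst

Fix $1\le k\le d$ and write $\kappa=\kappa(d,k,T)$. Let $\sigma$ be a pattern with at most $k$ switches that attains $\kappa$. Let $w$ be a certificate for it and $p$ a closest polynomial. Write $p_i=p(i)$, including $i=T+1$, and set
$$b_i=w_i(p_i+p_{i+1}),\qquad 0\le i\le T .$$
Since $p(t)+p(t+1)\in\mathcal P_d$, we have $\sum_ib_i=0$.

### 3.1 Both sides of a switch are read

**Lemma 3.1 (Switch neighbours).** *If $x$ is a switch, then $\sigma_xw_x>0$, $\sigma_{x+1}w_{x+1}>0$ and $b_x=0$. If $i<T$ is read and is not a switch, then $b_i\neq0$.*

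*Proof.* Let $h\in\{x,x+1\}$. Reversing $\sigma_h$ does not increase the number of switches, so optimality excludes $\sigma_hw_h<0$.

Suppose $w_h=0$. The reversed pattern is then optimal with the same certificate. By Lemma 2.1(c), its closest polynomial agrees with $p$ at $d+2$ slots and so equals $p$. Thus $p_h$ is within $\kappa<1$ of both $1$ and $-1$, which is impossible.

Hence $\sigma_hw_h>0$ and $p_h=(1-\kappa)\sigma_h$, which gives $b_x=0$. For the last claim, $\kappa<1$ implies that $p_i$ and $p_{i+1}$ are nonzero and both have the sign $\sigma_i$. ∎

### 3.2 The exact effect of moving one switch

**Lemma 3.2 (Switch transport).** *Let $x$ be a switch and $j$ a read slot.*

(a) *If $j<x$, there are numbers $\rho_j>\rho_{j+1}>\dots>\rho_x>0$ with*
$$\sum_{i=j}^x\rho_ib_i\le0 .$$

(b) *If $j>x$, there are positive numbers $\rho_i$, nonincreasing in the cyclic order $j,\dots,T,0,\dots,x-1$, with*
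$$\sum_{i\notin[x,j-1]}\rho_ib_i\le0 .$$

*Proof.* The function $\phi(z)=z-\kappa|z|$ is positively homogeneous. Lemma 2.1(c) gives
$$\phi(\sigma_iw_i)=w_ip_i\quad\text{for every }i. \tag{3}$$
For any $w'\in\mathcal W$ and any $\sigma'$ with at most $k$ switches, optimality gives
$$J:=\sum_i\phi(\sigma'_iw'_i)=\sigma'\cdot w'-\kappa\|w'\|_1\le0 .$$
We choose $\sigma'$ and $w'$ so that $J$ equals the required sum.

Let $Z$ be the set of idle slots strictly between $j$ and $x$, and let $Z'$ contain the other idle slots. By Lemma 2.1(a), for some constant $c_0\ne0$,
$$w_i=(-1)^iq_1(i)R_i,\qquad q_1(t)=\prod_{h\in Z}(t-h),\qquad R_i=c_0\binom Ti\prod_{h\in Z'}(i-h).$$
The slots $j$, $x$ and $x+1$ are all read.

*(a) Move the block to the right.* Put $\sigma'_i=-\sigma_{i-1}$ for $j+1\le i\le x+1$, and $\sigma'_i=\sigma_i$ elsewhere. This removes the switch at $x$, moves the switches in $[j,x-1]$ one slot right, and creates a switch at $j$. Their number is unchanged. Put
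$$w'_i=(-1)^iq_1(i-1)R_i ,$$
which lies in $\mathcal W$ by Lemma 2.1. For $j\le i\le x$, define
$$\rho_i=\frac{R_{i+1}}{R_i}=\frac{T-i}{i+1}\prod_{h\in Z'}\Big(1+\frac1{i-h}\Big).$$
Each $h\in Z'$ satisfies $h<j$ or $h\ge x+2$. Every factor is therefore positive and strictly decreasing in $i$.

If $i\le j$ or $i\ge x+2$, then $i-1$ and $i$ lie on the same side of $Z$. So $w'_i$ is a positive multiple of $w_i$, and (3) gives $\phi(\sigma'_iw'_i)=w'_ip_i$.

If $j\le i\le x$, then $w'_{i+1}=-\rho_iw_i$, and (3) gives $\phi(\sigma'_{i+1}w'_{i+1})=\rho_iw_ip_i$. Subtracting $\sum_iw'_ip_i=0$ from $J$ leaves
$$J=\sum_{i=j}^x(\rho_iw_ip_i-w'_{i+1}p_{i+1})=\sum_{i=j}^x\rho_ib_i .$$

*(b) Move the block to the left.* Put $\sigma'_i=-\sigma_{i+1}$ for $x\le i\le j-1$, and $\sigma'_i=\sigma_i$ elsewhere. This removes the switch at $x$, moves the switches in $[x+1,j-1]$ one slot left, and creates a switch at $j-1$. Put
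$$w'_i=(-1)^iq_1(i+1)R_i ,$$
which again lies in $\mathcal W$. For $i\notin[x,j-1]$ we have $w'_i=\rho_iw_i$, where
$$\rho_i=\prod_{h\in Z}\Big(1+\frac1{i-h}\Big).$$
Since $Z\subset[x+2,j-1]$, each factor exceeds one and decreases for $i\ge j$. It lies in $(0,1)$ and decreases for $i<x$. So $\rho$ has the stated order, and $\phi(\sigma'_iw'_i)=w'_ip_i$ at these slots.

For $x\le i\le j-1$ we have $w'_i=-(R_i/R_{i+1})w_{i+1}$. The ratio is positive because $Z'$ avoids $[x,j]$. Hence $\phi(\sigma'_iw'_i)=-w'_ip_{i+1}$. Adding $\sum_iw'_ip_{i+1}=0$ to $J$ leaves
$$J=\sum_{i\notin[x,j-1]}w'_i(p_i+p_{i+1})=\sum_{i\notin[x,j-1]}\rho_ib_i .\qquad∎$$

### 3.3 A cyclic minimum chooses the destination

**Theorem 3.3 (One burst).** *Let $1\le k\le d<T$. On the slots $0,\dots,T$, every pattern with at most $k$ switches that attains $\kappa(d,k,T)$ is a burst with exactly $k$ switches. Each of its certificates reads all $k+1$ slots adjacent to those switches.*

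*Proof.* Suppose $\sigma$ is not a burst. Then it has switches $x_0<x_1$ such that $x_0+1$ is not a switch. Lemma 3.1 gives $b_{x_0}=0$ and $b_{x_0+1}\ne0$.

Put $B_j=\sum_{i<j}b_i$. Since $B_{T+1}=B_0=0$, this is a nonconstant function on the cycle of $T+1$ slots. Call $j$ a *start* if $B_j=\min B$ and $b_j>0$. A start exists. It is read and is not a switch. Every cyclic partial sum of $b$ beginning at a start is nonnegative.

*No switch lies to the right of a start.* If $j$ is a start and $x>j$ is a switch, summation by parts in Lemma 3.2(a) gives
$$0\ge\sum_{i=j}^{x-1}(\rho_i-\rho_{i+1})(B_{i+1}-B_j)+\rho_x(B_{x+1}-B_j)\ge(\rho_j-\rho_{j+1})b_j>0,$$
a contradiction.

*Every switch minimizes $B$.* Let $j$ be a start and $x$ a switch, so that $x<j$. Sum by parts in Lemma 3.2(b), following the cyclic order. Every resulting term is nonnegative, so each must vanish. The last is a positive multiple of $\sum_{i\notin[x,j-1]}b_i=B_x-B_j$. Thus $B_x=\min B$.

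It follows that $B_{x_0+1}=B_{x_0}=\min B$. The nonzero number $b_{x_0+1}$ must then be positive. So $x_0+1$ is a start with the switch $x_1$ to its right, a contradiction. Hence $\sigma$ is a burst.

Suppose it has fewer than $k$ switches. At most $d$ slots are adjacent to them, so some read slot lies outside the burst. By reflection, assume it lies beyond the last slot $i$ of the burst. Lemmas 2.1(b) and 3.1 give $\sigma_iV_i>0$. Reversing $\sigma$ after slot $i$ adds one switch and increases $\sigma\cdot w$ by $2\sigma_iV_i$, contradicting optimality.

The final assertion is part of Lemma 3.1. ∎

The theorem fixes the shape of the optimum but does not locate it. Only $T-k+1$ positions remain to be compared.

## 4 Compile without enumerating signs

For unknown gain $g\ge g_0$, [1, Theorem 5.3] gives the exact worst error of a fixed reference programme and a fixed query programme in separate blocks. If their amplifications are $A_c,A_o$ and their raw error bounds are $\eta_c,\eta_o$, that error is
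$$\min\Big\{S,\max\Big\{\frac{S\eta_cA_c+\eta_oA_o}{g_0+2\eta_cA_c},\ \frac{\eta_oA_o}{g_0}\Big\}\Big\}. \tag{4}$$
It is nondecreasing in both amplifications [1, Corollary 6.1]. The *fixed-pair problem* minimizes the reference cost plus $N$ times the query cost, subject to a bound on (4).

**Corollary 4.1 (Polynomial-time synthesis).** *On the slots $0,\dots,T$ with cost (1), at most $(d+1)T^2$ linear programs produce a list of at most $(d+1)T$ programmes with the following property. Every informative programme is matched or improved, in both cost and amplification, by a member of the list. For rational data, the least-cost known-gain problem and the fixed-pair problem are solvable exactly in time polynomial in $T$ and the input length.*

*Proof.* Take each horizon $t\in[d+1,T]$ and each $k\in[1,d+1]$. Up to overall sign, there are $t-k+1\le T$ bursts with $k$ switches on $\{0,\dots,t\}$. For each, minimize $\|w\|_1$ subject to drift cancellation and $\sigma\cdot w=1$. A basic optimal solution has $d+2$ readings and can be found in polynomial time [13]. Keep the best solution for each pair $(t,k)$.

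Consider an informative programme with $\nu$ switches and final slot $t$. It has at least $d+2$ readings, and its amplification is at least $A(d,\nu,t)$. By Theorem 3.3 and Section 2.1, the entry for $(t,\min\{\nu,d+1\})$ attains that amplification at no greater cost. It now suffices to scan the list, or all pairs from it. ∎

The list does not depend on prices, tolerances or the number of uses. One computation serves all of them.

## 5 The exchange rate between switches and time

For $1\le k\le d<T$, put
$$\gamma=\operatorname{arccosh}\frac Td,\qquad \Lambda=\Lambda(d,k,T)=\log\frac{A+1}{A-1}=\log\frac{1+\kappa}{1-\kappa}.$$
Thus $A=\coth(\Lambda/2)$. For small $\Lambda$ the amplification is about $2/\Lambda$. For large $\Lambda$ it is about $1+2e^{-\Lambda}$.

Rescaling $p$ in (2) shows that $e^{-\Lambda}$ is the largest *margin* $\mu$ such that every pattern with at most $k$ switches admits $p\in\mathcal P_d$ with
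$$\mu\le\sigma_ip(i)\le1\quad\text{for all }i. \tag{5}$$
We also use $\gamma\ge d^{-1/2}$, which follows from $\cosh(d^{-1/2})\le1+1/d$. In this section and the appendices, $c$ and $C$ denote positive absolute constants.

**Theorem 5.1 (Switch–time law).** *For all $1\le k\le d<T$,*
$$c\Big(k\gamma+\frac{k^2}d\Big)\le\Lambda\le C\Big(k\gamma+\frac{k^2}d\Big). \tag{6}$$
*Along any sequence with $k\to\infty$, $k\gamma\to\infty$ and $k/(d\gamma)\to0$,*
$$\Lambda=(1+o(1))\,k\operatorname{arccosh}(T/d). \tag{7}$$

The proof uses two estimates, established in Appendices A and B. Write $\hat w(\theta)=\sum_jw_je^{\mathrm ij\theta}$.

**Lemma 5.2 (Drift rejection suppresses low frequencies).** *Let $w\in\mathcal W$ with $\|w\|_1=1$, and let $h\ge0$. If $|\sin(\theta/2)|\le1/\cosh(\gamma+h)$, then $|\hat w(\theta)|\le(\cosh h)^{-d}$.*

**Lemma 5.3 (A concentrated contrast).** *Let $K,\ell\ge1$ be integers with $1/\gamma\le\ell\le T/2$ and $2K+\ell\le k+1$. Suppose $\beta>0$ satisfies*
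$$\cosh^2\beta=\frac d{d+1}\Big(1-\frac{\ell^2}{T^2}\Big)\cos^2\Big(\frac\pi{2\ell+2}\Big)\cosh^2\gamma .$$
*Then*
$$e^\Lambda+1\ge\frac{c\,(\cosh2K\beta-1)}{(1+k\gamma)\,e^{\gamma/2}} .$$

### 5.1 No programme beats the rate

*Proof of the upper bounds in Theorem 5.1.* Take an optimal pattern and a certificate with $\|w\|_1=1$. By Theorem 3.3 the pattern is a burst. Let $v$ be the restriction of $w$ to its $k+1$ slots. The entries of $v$ alternate in sign by Lemma 3.1. Summation by parts and Lemma 2.1(b) give
$$\kappa\le2\sum_{x\text{ switch}}|V_x|\le\|v\|_1=|\hat v(\pi)|,\qquad\|w-v\|_1\le1-\kappa. \tag{8}$$

Substitute $\sin(\theta/2)=1/\cosh\beta$, so that $|d\theta|\le2\,d\beta$. Lemma 5.2 gives
$$|w_j|\le\frac1\pi\int_0^\pi|\hat w|\,d\theta\le\frac2\pi\Big(\gamma+\int_0^\infty(\cosh h)^{-d}dh\Big)\le C\gamma .$$
Hence $\kappa\le Ck\gamma$. If $\kappa\le1/2$, then $\Lambda\le3\kappa\le3/2$ and both upper bounds follow. Assume from now on that $\kappa>1/2$, so that $k\gamma\ge c$.

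The function $|\hat v|^2$ is a polynomial of degree at most $k$ in $y=\sin^2(\theta/2)$. For $0\le y\le\cosh^{-2}(\gamma+h)$, Lemma 5.2 and (8) give $|\hat v|\le1-\kappa+(\cosh h)^{-d}$. By Chebyshev's extremal inequality, the value of $|\hat v|^2$ at $y=1$ is at most $\cosh(2k(\gamma+h))$ times its maximum on that interval. Therefore
$$\tfrac12\le e^{k(\gamma+h)}\big(1-\kappa+(\cosh h)^{-d}\big). \tag{9}$$

Suppose $k\le d/6$. Put $\delta=(k\gamma+2)/d$ and $h=6k/d+6\delta+\sqrt{6\delta}$. Then $\min\{h,h^2\}$ is at least $6kh/d$ and at least $6\delta$. Since $\log\cosh h\ge\frac13\min\{h,h^2\}$, we get $d\log\cosh h\ge k(\gamma+h)+2$. So (9) gives $1-\kappa\ge\frac14e^{-k(\gamma+h)}$, and
$$\Lambda\le k\gamma+\log8+\frac{6k^2}d+\frac{6k}d(k\gamma+2)+\sqrt{\frac{6k^2}d(k\gamma+2)}. \tag{10}$$

For arbitrary $k\le d$, take $p(t)=\pm T^{-k}\prod_{x\text{ switch}}(t-x-\frac12)$. From any integer, the $i$-th nearest half-integer is at distance at least $i/4$. So $p$ has margin at least $k!/(4T)^k\ge(k/4eT)^k$ for the optimal pattern. Since $T/d\le e^\gamma$,
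$$\Lambda\le k\gamma+k\log(4ed/k). \tag{11}$$

The upper bound in (6) follows from (10) when $k\le d/6$ and from (11) otherwise. For (7), pass to a subsequence on which $k/d$ converges. If the limit is zero, use (10). If it is positive, then $\gamma\to\infty$ and (11) applies. ∎

### 5.2 Some programme attains it

*Proof of the lower bounds in Theorem 5.1.* First take $w_i=(-1)^i\binom{d+1}i$, whose partial sums are $(-1)^i\binom di$. Choose $k$ consecutive switches in $[0,d]$ that include every $i$ with $|i-d/2|<k/2$. Then $\kappa\ge2^{-d}\sum_{i\text{ switch}}\binom di$. Hoeffding's inequality gives $1-\kappa\le2e^{-k^2/(2d)}$, so
$$\Lambda\ge\frac{k^2}{2d}-\log2. \tag{12}$$

Next consider any sequence with $k\gamma\to\infty$. We claim that $\liminf\Lambda/(k\gamma)\ge1/2$, and that the lower limit is at least $1$ if also $k\to\infty$. Put $m=T-d$. After passing to a subsequence, one of four cases holds.

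*Case 1: $m$ is bounded.* Since $\gamma^2\le2m/d$, (12) gives $\Lambda/(k\gamma)\to\infty$.

*Case 2: $m\to\infty$ and $\gamma$ is bounded.* Here $T\asymp d$ and $\log\cosh\gamma\asymp\gamma^2\asymp m/d$. Put $\omega=\sqrt{\min\{m,k\gamma\}}$ and $\ell=\lceil\omega/\gamma\rceil$. Then $\ell=o(k)$, and the quantities
$$1/d\asymp\gamma^2/m,\qquad\ell^{-2}\asymp\gamma^2/\omega^2,\qquad\ell^2/T^2\asymp\gamma^2\omega^2/m^2$$
are all $o(\gamma^2)$. So $\beta$ in Lemma 5.3 eventually exists, with $\beta\le\gamma$ and $\log\cosh\beta\sim\log\cosh\gamma$. Convexity gives $\log\cosh\beta\le(\beta/\gamma)\log\cosh\gamma$, so $\beta\sim\gamma$. With $K=\lfloor(k+1-\ell)/2\rfloor$, the lemma gives $\Lambda\ge(1-o(1))k\gamma$.

*Case 3: $\gamma\to\infty$ and $k\ge2$.* Take $\ell=1$ and $K=\lfloor k/2\rfloor$. Then $\beta=\gamma-O(1)$, and the lemma gives $\Lambda\ge(2K-\frac12)\gamma-o(k\gamma)$. Here $2K-\frac12\ge\max\{k/2,k-\frac32\}$.

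*Case 4: $\gamma\to\infty$ and $k=1$.* A pattern with at most two switches is a product of two patterns with at most one. Multiplying their polynomials in (5) gives $\Lambda(2d,2,T)\le2\Lambda(d,1,T)$. Case 3 then gives $\Lambda\ge(\frac34-o(1))\gamma$.

This proves the claim and the lower bound in (7). It also yields an absolute $C_0\ge3$ such that $\Lambda\ge k\gamma/3\ge1$ whenever $k\gamma\ge C_0$. Together with (12), this proves (6) in that range.

Finally let $k\gamma<C_0$ and $n=\lceil C_0/(k\gamma)\rceil$. A pattern with at most $nk$ switches is a constant plus a sum of $n$ patterns with at most $k$ switches each: divide its switches into successive groups. Distance from $\mathcal P_d$ is a seminorm, so
$$n\,\kappa(d,k,T)\ge\kappa(d,nk,T)\ge\tanh\tfrac12 .$$
The last inequality holds by the preceding paragraph if $nk\le d$, and trivially otherwise. Hence $\Lambda\ge2\kappa\ge ck\gamma$. Since $k^2/d\le(k\gamma)^2\le C_0k\gamma$, (6) follows. ∎

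For example, let $T=2d$ and $1\ll k\ll d$. Then $A-1=(2+\sqrt3)^{-(1+o(1))k}$.

## 6 Let prices set the length of the burst

Every informative programme pays for $d+2$ readings and more than $d$ units of time. Full alternation adds $d+1$ switches. Accepting any fixed amplification above one removes almost all of them when $d$ is large.

**Corollary 6.1 (Cube-root law).** *Fix positive prices in (1) and allow any integer horizon. Let $A_0>1$, put $\Lambda_0=\log\frac{A_0+1}{A_0-1}$, and write the least cost of amplification at most $A_0$ as $(d+2)c_r+dc_t+H$. Let $d\to\infty$.*

(a) *If $A_0$ is fixed, then $H\asymp d^{1/3}$. Every cheapest programme has $\asymp d^{1/3}$ switches and ends $\asymp d^{1/3}$ slots after slot $d$. The constants depend on $A_0$ and the prices.*

(b) *If $\Lambda_0\to\infty$ and $\Lambda_0=o(d)$, then*
$$H=\big(\tfrac32+o(1)\big)\,(c_s^2c_t\Lambda_0^2d)^{1/3}.$$

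*Proof.* We have $H=\min\{c_sk+c_tm:A(d,k,d+m)\le A_0\}$. Put $X=(\Lambda_0^2d)^{1/3}$. In both cases $X\to\infty$ and $X=o(d)$. For $m=o(d)$ we have $\gamma\sim\sqrt{2m/d}$.

By (6), the choice $k=m=\lceil C_1X\rceil$ is feasible for a large constant $C_1$. An optimum therefore has $k,m=O(X)$, and so $k^2/d=o(\Lambda_0)$. The upper bound in (6) now forces $k^2m\ge cX^3$. Hence $k\asymp m\asymp X$, which proves (a).

In case (b), (7) applies whenever $k\asymp m\asymp X$. The constraint becomes $k^2m\ge(\frac12+o(1))X^3$. The arithmetic–geometric mean inequality gives
$$c_sk+c_tm\ge3\,(c_s^2c_tk^2m/4)^{1/3},$$
with equality when $c_sk=2c_tm$. Rounding to integers costs $O(1)$. ∎

## 7 Two changes that defeat the burst

**Unequal spacing.** Take cubic drift, times $(0,1,4,7,8)$ and two switches. The cancelling weights are multiples of $(9,-16,14,-16,9)$. The pattern $+---+$ has $\kappa=36/64$. Patterns whose two switches occupy adjacent gaps have $\kappa\le32/64$. Theorem 3.3 therefore does not extend to arbitrary slot catalogues.

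**Independent random errors.** Least-squares precision is governed by the Euclidean distance from $\sigma$ to $\mathcal P_d$. A two-switch burst differs from a constant at one slot, so that distance is at most $2$. For fixed $d$, a single central switch gives a distance of order $\sqrt T$. The burst is thus a poor design under that error model.

## 8 Closest earlier work

**Drift rejection with switching costs.** The model, cost function, sparsity theorem and calibration law are from [1]. Swanson and Schlamminger filter polynomial drift from fully alternating data [5]. Coster and Cheng construct trend-free run orders with few level changes [6], and Tack and Vandebroek optimize run orders with transition costs [7]. The last three papers use orthogonality or variance criteria, for which the answer differs, as Section 7 shows.

**Concentration on intervals.** Abreu and Speckbacher prove that intervals maximize the $L^2$ concentration of band-limited functions and of classical weighted polynomials [2]. Areshidze treats trigonometric polynomials in $L^1$ [3]. Gorbachev and Tikhonov treat $L^p$ and trace the translation of zeros back to Pólya [4]. These are the nearest precedents for Theorem 3.3, and the block translation in Lemma 3.2 is the same idea. Their proofs vary a set of given measure continuously and use the equal heights of the extremal function at its boundary points. Neither tool is available for a budget of sign changes on a lattice. The sequence $b_i$ and the two identities for $J$ take their place. Starting at a minimum of cyclic partial sums is the device of the classical cycle lemma [8].

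**Symmetric Boolean functions.** A pattern defines the function $z\mapsto\sigma_{z_1+\dots+z_T}$ on $\{0,1\}^T$. By symmetrization [9], its number of switches is its threshold degree, and $\kappa(\sigma)$ is its least uniform error in degree $d$. Paturi [10] and de Wolf [11] determine the degree needed for errors at most $1/3$, up to constant factors. Certificates of the form in Lemma 2.1(a) are standard in that subject [12]. For $1\le k\le d<T$, Theorem 3.3 gives an exact extremal statement. Among symmetric functions of threshold degree at most $k$, each one that is hardest to approximate equals parity, up to sign, on $k+1$ consecutive weights and makes no other sign change. Theorem 5.1 estimates its error, including errors near one and degrees near $T$.

**Analytic tools.** Lemma 5.2 is a convenient form of the growth estimate for incomplete polynomials, studied by Kemperman and Lorentz and by Saff and Varga [14, 15]. Lemma 5.3 applies Dolph's Chebyshev window [16] to the difference operator of the discrete Chebyshev polynomials. It also uses Jackson's theorem [17].

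## 9 What is settled and what remains

On equally spaced slots, with polynomial drift and a common error bound, a budget of at most $d$ switches is best spent in one burst. This removes the exponential search from the design problems of [1] on such grids. It also leads to a noise law valid for all $1\le k\le d<T$.

Three questions remain. The position of the burst is found by a scan, and we have no formula for it. The leading constant in $\Lambda$ is proved only in the regime of (7). The complexity of the design problem on unequally spaced slots is not determined.

**Research status.** All results are analytical. No numerical search or physical experiment is used as evidence.

## A Low-frequency decay

*Proof of Lemma 5.2.* Write $|\hat w(\theta)|^2=f(y)$ with $y=\sin^2(\theta/2)$. Then $\deg f\le T$ and $0\le f\le1$ on $[0,1]$. The polynomial $\sum_jw_jz^j$ vanishes to order at least $d+1$ at $z=1$, so $y^d$ divides $f$.

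Put $\alpha=d/T=1/\cosh\gamma$. The map $u=\sqrt{(\alpha^2-y)/(1-y)}$ takes the complement of $[\alpha^2,1]$ in the Riemann sphere conformally onto the right half-plane. It sends $\infty$ to $1$ and $0$ to $\alpha$. Therefore
$$f(y)\Big(\frac{1-u}{1+u}\Big)^T\Big(\frac{\alpha+u}{\alpha-u}\Big)^d$$
is holomorphic on that complement, with boundary modulus at most one. For $0<y\le\alpha^2$, the maximum principle gives
$$|\hat w(\theta)|\le e^{-\Psi},\qquad\Psi=d\operatorname{artanh}v-T\operatorname{artanh}(\alpha v),\qquad v=u/\alpha .$$

Set $y=\cosh^{-2}\beta$ with $\beta\ge\gamma$. Then $v^2=1-\sinh^2\gamma/\sinh^2\beta$, and $\Psi=0$ at $\beta=\gamma$. For $\beta>\gamma$,
$$\frac{\partial\Psi}{\partial v}=d\,\frac{\sinh^2\beta}{\sinh^2\gamma}\Big(1-\frac{\cosh^2\gamma}{\cosh^2\beta}\Big),\qquad\frac{\partial v}{\partial\beta}=\frac{\sinh^2\gamma\,\cosh\beta}{v\sinh^3\beta}.$$
Multiplying, and using $\cosh\beta\ge\cosh\gamma\cosh(\beta-\gamma)$, gives
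$$\frac{\partial\Psi}{\partial\beta}=d\sqrt{1-\frac{\cosh^2\gamma}{\cosh^2\beta}}\ge d\tanh(\beta-\gamma).$$
Hence $\Psi\ge d\log\cosh(\beta-\gamma)\ge d\log\cosh h$ for $\beta\ge\gamma+h$. The case $y=0$ is immediate. ∎

## B Construction of a concentrated contrast

*Proof of Lemma 5.3.* Let $M$ be the symmetric tridiagonal matrix with
$$u\cdot Mu=\sum_{j=0}^{T-1}(j+1)(T-j)(u_{j+1}-u_j)^2 .$$
Explicitly,
$$(Mu)_j=(j+1)(T-j)(u_j-u_{j+1})+j(T+1-j)(u_j-u_{j-1}).$$
This sends $j^n$ to $n(n+1)j^n$ plus terms of lower degree. So $M$ has eigenvalues $n(n+1)$ for $0\le n\le T$, and the eigenvectors with $n>d$ span $\mathcal W$.

Put $D=d(d+1)$ and $L=T(T+1)$. With $\mathsf T_K$ the Chebyshev polynomial, define on $[0,L]$
$$F(\lambda)=\mathsf T_K(2\lambda/D-1),\qquad E=\min\{F,1\},\qquad G=F-E .$$
Then $|E|\le1$. The function $G$ is convex, nondecreasing and zero on $[0,D]$. Hence $w=G(M)u\in\mathcal W$ for every $u$.

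*The total mass is large.* Let $a=\lfloor(T-\ell-1)/2\rfloor$. Take the unit vector
$$u_{a+i}=(-1)^i\sqrt{\frac2{\ell+1}}\,\sin\frac{\pi i}{\ell+1}\qquad(1\le i\le\ell),$$
with all other entries zero. Its squared successive differences sum to $4\cos^2\frac\pi{2\ell+2}$. For $a\le j\le a+\ell$,
$$4(j+1)(T-j)=(T+1)^2-(T-2j-1)^2\ge(T+1)^2-(\ell+1)^2\ge T^2-\ell^2 .$$
So $u\cdot Mu\ge D\cosh^2\beta$. Jensen's inequality gives $u\cdot w\ge G(u\cdot Mu)\ge\cosh2K\beta-1$. Since $\|u\|_\infty\le\sqrt{2/\ell}$,
$$\|w\|_1\ge\sqrt{\ell/2}\,(\cosh2K\beta-1). \tag{13}$$

*The outer mass is small.* Let $I$ be the interval of slots within distance $K$ of the support of $u$. It has at most $k+1$ slots. The vector $F(M)u$ vanishes outside $I$, so $w=-E(M)u$ there.

We bound the derivative of $\theta\mapsto E(L\cos^2(\theta/2))$ on $[0,\pi]$. The function equals one where $L\cos^2(\theta/2)\ge D$. Elsewhere write $L\cos^2(\theta/2)=D\cos^2\varphi$ with $0<\varphi\le\pi/2$, so that the function equals $\cos2K\varphi$. Since $L/D\le\cosh^2\gamma$,
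$$\frac{d\varphi}{d\theta}=\frac{\sqrt{L/D-\cos^2\varphi}}{2\sin\varphi}\le\frac{\sinh\gamma+\sin\varphi}{2\sin\varphi}.$$
Using $|\sin2K\varphi|\le\min\{1,2K\sin\varphi\}$, we obtain the Lipschitz constant $Q=K+2K^2\sinh\gamma$.

Jackson's theorem states that an even, $2\pi$-periodic, $Q$-Lipschitz function is uniformly within $CQ/n$ of a cosine polynomial of degree $n$. Thus $E$ is within $CQ/n$ of an algebraic polynomial of degree $n$ on $[0,L]$. Such a polynomial in $M$ enlarges supports by at most $n$ on each side. The part of $E(M)u$ beyond distance $n$ from the support of $u$ therefore has Euclidean norm at most $CQ/n$.

Put $n_0=\ell+\lceil Q\rceil$. Apply Cauchy–Schwarz within distance $n_0$, using $\|E(M)u\|_2\le1$, and then on each dyadic shell:
$$\sum_{i\notin I}|w_i|\le\|E(M)u\|_1\le\sqrt{3n_0}+\sum_{r\ge0}\sqrt{2^{r+1}n_0}\;C2^{-r}\le C\sqrt{\ell+Q}. \tag{14}$$

Choose a pattern that follows the signs of $w$ on $I$ and has no other switches. It has at most $k$ switches, so $1-\kappa\le2\sum_{i\notin I}|w_i|/\|w\|_1$. By (13) and (14),
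$$e^\Lambda+1=\frac2{1-\kappa}\ge\frac{c\,(\cosh2K\beta-1)}{\sqrt{1+Q/\ell}} .$$
Finally, $1/\ell\le\gamma$, $2K\le k$ and $\sinh\gamma\le\gamma e^\gamma$ give $1+Q/\ell\le(1+k\gamma)^2e^\gamma$. ∎

## C Claims and their conditions

Every row assumes equally spaced slots, unrestricted polynomial drift and one error bound per programme.

| Claim | Proof | Further conditions |
|---|---|---|
| Every optimal pattern is one burst | Theorem 3.3 | $1\le k\le d<T$ |
| Exact design in polynomial time | Corollary 4.1 | Cost (1); rational data; polynomial in $T$; fixed separate blocks for unknown gain |
| $\Lambda\asymp k\gamma+k^2/d$ | Theorem 5.1 | $1\le k\le d<T$ |
| $\Lambda\sim k\gamma$ | Theorem 5.1 | $k\to\infty$, $k\gamma\to\infty$, $k=o(d\gamma)$ |
| Cube-root cost overhead | Corollary 6.1 | Fixed positive prices; $A_0>1$ fixed, or $1\ll\Lambda_0\ll d$ |
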